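\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\htau}{\hat\tau}
\newcommand{\stau}{\tau^{\sharp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Instance-optimal scenario bounds]{Scenario approach for nonconvex minmax optimization: instance-optimal finite sample guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Assif, Chatterjee and Banavar used uniform covering numbers to bound the probability that the scenario approximation of a nonconvex minmax problem misses the optimal value by $\eps$. We strengthen their theorem to a two-sided estimate that requires neither compactness nor the finiteness of any dimension. For each individual problem whose infimal tail probability is at most $1/2$, and at every confidence level, the estimate determines the necessary number of scenarios within a factor of six. It also gives the exact exponential rate of the failure probability and a necessary and sufficient condition for consistency. We then evaluate the sample size for two classes. For smooth costs on the torus under uniform sampling, the sharp order is polynomially smaller than any distribution-free bound. For monotone functions of a linear form in Gaussian uncertainty, we obtain a geometric formula that is correct up to universal constants, however small the tail probability is.
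\end{abstract}

\maketitle

\section{The problem, earlier results, and an overview of our results}

\subsection{Minmax problems and their scenario approximations}

Let $X\subset\R^d$ be a nonempty set of decisions, let $\Theta$ be a complete separable metric space with a Borel probability measure $\PP$, and let $f:X\times\Theta\to\R$ be lower semicontinuous (l.s.c.). The minmax problem and its scenario approximation have the values
\begin{equation}\label{eq:prob}
y^*:=\inf_{x\in X}\sup_{\theta\in\Theta}f(x,\theta),
\qquad
y_m:=\inf_{x\in X}\max_{1\le i\le m}f(x,\theta_i),
\end{equation}
where the scenarios $\theta_1,\theta_2,\dots$ are independent with law $\PP$. The sequence $y_m$ is nondecreasing and never exceeds $y^*$. No convexity is assumed.

\subsection{Two questions about the approximation}

Fix $\eps>0$. A sample of size $m$ is \emph{bad} if $y_m\le y^*-\eps$; the empty sample counts as bad. Let $B_m\subset\Theta^m$ be the set of bad samples and put $b_m=b_m(\eps):=\PP^m(B_m)$.

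\smallskip
\noindent\textbf{(G1) Consistency.} Does $y_m\to y^*$ almost surely? By monotonicity, this happens if and only if $b_m(\eps)\to0$ for every $\eps>0$.

\smallskip
\noindent\textbf{(G2) Finite sample behaviour.} For $0<\beta<1$, how large is
\[
m^*=m^*(\eps,\beta):=\inf\{m\ge1: b_m(\eps)\le\beta\}\,?
\]
Every valid a priori sample size is an upper bound for $m^*$. We write $L:=\ln(1/\beta)$ throughout.

\smallskip
Following \cite{ACB}, the \emph{tail probability} and its infimum are
\[
\tau(x,\eps):=\PP\{\theta:f(x,\theta)>y^*-\eps\},
\qquad
\htau(\eps):=\inf_{x\in X}\tau(x,\eps).
\]
We often omit the argument $\eps$. Considering one decision at a time, and using $1-u\ge e^{-2u}$ on $[0,3/4]$, we get
\begin{equation}\label{eq:trivial}
b_m\ge(1-\htau)^m,
\qquad\text{and}\qquad
m^*\ge\frac{L}{2\htau}\quad\text{if }0<\htau\le\tfrac12 .
\end{equation}

\subsection{Standing assumptions}

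We assume that $y^*$ is finite, and that either $X$ is Borel or every $f(x,\cdot)$ is continuous. In the first case the sets $\{y_m<t\}$ are analytic, and in the second they are open. Hence $y_m$ is measurable for the completion of $\PP^m$, which we always use. Full support of $\PP$ is not required. The letters $c,C$ denote positive constants that may change from line to line; they are universal unless stated otherwise. The symbol $\asymp$ means equality up to such constants.

\subsection{Prior work and contributions}

For convex problems, the feasibility bounds of \cite{CC,CG} lead to bounds on the optimal value \cite{ESL} and to consistency under coercivity \cite{Ram}. For nonconvex problems, the guarantees of \cite{CGR} depend on the size of a support subsample, which in general is known only after sampling; see \cite{Cal} for recent sharp results of this kind. Our starting point is the following pair of results of Assif, Chatterjee and Banavar.

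\begin{theorem}[{\cite[\S2 and \S3.1]{ACB}}]\label{th:ACB}
Suppose that $\PP$ has full support.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\htau(\eps)=0$ for some $\eps>0$, then $y_m\to y^*$ with probability zero.
\item If $\Theta$ is compact and $K_f:=\{f(x,\cdot):x\in X\}$ is precompact in $C(\Theta)$, with covering numbers $\mathcal N(K_f,\cdot)$ in the supremum norm, then
\[
b_m(\eps)\le\mathcal N(K_f,\eps/4)\exp\bigl(-m\,\htau(\eps/4)\bigr).
\]
\end{enumerate}
\end{theorem}

Part (ii) gives a sample size of the form $(\text{complexity}+L)/\htau$, and other complexity terms are available. If the sets $\{f(x,\cdot)>y^*-\eps\}$ have VC dimension $v$, one may take $Cv\ln(e/\htau)$ \cite{HW,ATC}; refinements that depend on the distribution are studied in \cite{KZ}. The extension of the net theorem to partial concept classes \cite{BCT} allows shattering with a margin, and optimal uniform convergence in terms of the fat-shattering dimension is established in \cite{AHMW}. Rademacher complexities are applied to scenario programs in \cite{Lau}.

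These results provide sufficient sample sizes, which can be far from $m^*$ for a given problem. A general estimate for individual problems comes from the theorem of Park and Pham \cite{PP}. It locates the threshold of any monotone property of random subsets of a finite set, but with a logarithmic loss.

Our \emph{\textbf{first main contribution}}, Theorem \ref{th:main}, is a two-sided replacement for Theorem \ref{th:ACB}(ii). Let $\tau_k$ be the expected fraction of $k$ scenarios that must be discarded to leave a bad sample. Then, for every problem and every $m$,
\[
(1-2\tau_{2m})_+^m\le b_m\le\prod_{k=1}^m(1-\tau_k).
\]
When $\htau\le1/2$, the resulting sample size lies between $m^*$ and $6m^*$. Thus no guarantee can improve on it by more than a factor of six on any such problem. In the other direction, it can be smaller than the bounds from covering numbers and shattering dimensions by an unbounded factor.

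Our \emph{\textbf{second main contribution}}, Theorem \ref{th:rate}, completes Theorem \ref{th:ACB}(i). It identifies the relaxation of $\htau$ that decides consistency and equals $1-\lim_m b_m^{1/m}$.

The numbers $\tau_k$ have no closed form in general. Our \emph{\textbf{third contribution}} consists of explicit sample sizes, with matching lower bounds, for smooth costs on the torus (Theorem \ref{th:torus}) and for Gaussian uncertainty (Theorem \ref{th:gauss}).

The idea of comparing the probability of a monotone event with the expected Hamming distance to it comes from percolation theory. Grimmett and Piza \cite{GP} use the FKG inequality to bound the logarithmic derivative of the probability from below in terms of that distance, and the sprinkling inequality of \cite{ACCFR} goes in the opposite direction. Theorem \ref{th:main} gives counterparts of both for samples of fixed size. Such samples are not positively associated, so in place of FKG we use a coordinate-swapping argument as in \cite{Cha}.

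\subsection{An example in high dimensions}

\begin{example}\label{ex:birthday}
Let $X=\{-1,1\}^d$, let $\PP$ be uniform on $\Theta=\{\pm e_1,\dots,\pm e_d\}$, and take $f(x,\theta)=\ip x\theta$ and $\eps=1$. Then $y^*=1$ and $\htau=1/2$. The covering number is $2^d$ and the points $e_1,\dots,e_d$ are shattered with a margin, so the corresponding bounds ask for a number of scenarios of order $d+L$. However, a sample stops being bad as soon as it contains a pair $\pm e_j$. Theorem \ref{th:main} will give the true order $\sqrt{dL}+L$ for $\beta\le1/2$.
\end{example}

\section{The exact obstruction to consistency}

The obstruction in Theorem \ref{th:ACB}(i) is not the only one.

\begin{example}\label{ex:cos}
Let $X=\{1,2,\dots\}$, let $\PP$ be uniform on $[0,1]$, and let $f(x,\theta)=-\cos(2\pi x\theta)$. Then $y^*=1$ and $\htau(\eps)=\pi^{-1}\arccos(1-\eps)>0$ for $0<\eps\le2$. By Dirichlet's theorem on simultaneous approximation, $y_m=-1$ for every sample.
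\end{example}

Here no single decision has low cost on most of $\Theta$, but every finite set of scenarios admits a decision of low cost. The following quantities take this into account.

\begin{definition}\label{def:rates}
Let $R_k$ be the least number of scenarios whose removal from $(\theta_1,\dots,\theta_k)$ leaves a bad sample. The \emph{discard rate} is
\[
\tau_k=\tau_k(\eps):=\EE R_k/k .
\]
A Borel set $D\subset\Theta$ is \emph{blind} if $\PP^m(D^m\setminus B_m)=0$ for every $m$. The \emph{relaxed tail probability} is
\[
\stau(\eps):=1-\sup\{\PP(D):D\text{ is blind}\}.
\]
\end{definition}

If the infima in the scenario problems are attained, then
\[
R_k=\min_{x\in X}\#\{i\le k:f(x,\theta_i)>y^*-\eps\}.
\]
Thus $\tau_k$ is the mean of the empirical version of $\htau$.

\begin{lemma}\label{l:limit}
The sequence $\tau_k$ is nondecreasing and $\lim_k\tau_k=\stau\le\htau$. There is a blind set of measure $1-\stau$.
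\end{lemma}

The proof is in Appendix \ref{app:A}.

\begin{theorem}\label{th:rate}
For the problem \eqref{eq:prob} and every $\eps>0$,
\[
b_m\ge(1-\stau)^m\quad\text{for all }m,
\qquad\text{and}\qquad
\lim_{m\to\infty}b_m^{1/m}=1-\stau .
\]
If $\stau(\eps)>0$ for every $\eps>0$, the scenario approach is consistent. Otherwise $y_m\to y^*$ with probability zero.
\end{theorem}

\begin{proof}
A sample that falls entirely in a blind set is almost surely bad, so Lemma \ref{l:limit} gives the first inequality. Theorem \ref{th:main}, whose proof does not use the present theorem, gives $b_m\le(1-\tau_k)^{m-k+1}$ for $m\ge k$. Hence $\limsup_m b_m^{1/m}\le1-\tau_k$, and we let $k\to\infty$. Finally, the probability that $\lim_m y_m\le y^*-\eps$ equals $\lim_m b_m$. This is $0$ if $\stau(\eps)>0$ and $1$ if $\stau(\eps)=0$.
\end{proof}

\begin{example}[Example \ref{ex:cos} continued]
For $0<\eps\le2$ the whole interval is blind, so $\stau(\eps)=0<\htau(\eps)$.
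\end{example}

For a compact decision set the relaxation changes nothing. The proof of the next statement is also in Appendix \ref{app:A}.

\begin{proposition}\label{p:compact}
If $X$ is compact, then $\stau(\eps)=\htau(\eps)$, and so $b_m(\eps)^{1/m}\to1-\htau(\eps)$.
\end{proposition}

\section{Instance-optimal finite sample guarantees}

\subsection{General guarantees}

The method has two steps.

\begin{tcolorbox}[title=Outline of the method]
\begin{enumerate}[label=\textbf{(\Roman*)},leftmargin=*]
\item Estimate the expectation $\EE R_k$. No tail estimate for $R_k$ is needed.
\item Convert this estimate into bounds on $b_m$ by Theorem \ref{th:main}. For $\htau\le1/2$, this step loses at most a universal factor in the sample size.
\end{enumerate}
\end{tcolorbox}

\subsubsection{Background}

Call a sequence of measurable sets $B_k\subset\Theta^k$, $k\ge0$, \emph{hereditary} if it contains the empty sample and is closed under permuting and deleting scenarios. The bad samples form a hereditary sequence. The definitions of $b_k$, $R_k$ and $\tau_k$ make sense for any hereditary sequence, and we use only three properties:
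\begin{itemize}[leftmargin=*]
\item $R_k$ vanishes on $B_k$;
\item changing one scenario changes $R_k$ by at most one, since that scenario can be discarded;
\item $\tau_k$ is nondecreasing (this part of Lemma \ref{l:limit} uses only heredity).
\end{itemize}

\subsubsection{Main result}

\begin{theorem}\label{th:main}
Consider the problem \eqref{eq:prob} and let $\eps>0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For all integers $\ell\ge m\ge1$,
\begin{equation}\label{eq:main}
\prod_{j=0}^{m-1}\Bigl(1-\frac{\ell\,\tau_\ell}{\ell-j}\Bigr)_+
\le b_m\le(1-\tau_m)\,b_{m-1}\le\prod_{k=1}^m(1-\tau_k).
\end{equation}
These inequalities hold for every hereditary sequence.
\item For $0<\beta<1$ let $k^*:=\inf\{k\ge1:k\tau_k\ge\ln(1/\beta)\}$. Then $m^*\le2k^*$. If $\htau(\eps)\le1/2$, then
\[
\tfrac13k^*\le m^*(\eps,\beta)\le2k^* .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
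\emph{Upper bounds in \eqref{eq:main}.} We may assume $b_m>0$, in which case $b_{m-1}>0$. Let $\omega=(\theta_i)_{i\le m}$ and $\omega'=(\theta_i')_{i\le m}$ be independent samples. Let $\omega^{(i)}$ be $\omega$ with $\theta_i$ replaced by $\theta_i'$, and put
\[
\omega^{[i]}:=(\theta_1',\dots,\theta_i',\theta_{i+1},\dots,\theta_m),
\qquad
\Delta_i:=R_m(\omega^{[i]})-R_m(\omega^{[i-1]}).
\]
Then $|\Delta_i|\le1$. Let $\chi$ be the indicator of $B_m$. Since $\chi R_m=0$,
\begin{equation}\label{eq:telescope}
b_m\,m\tau_m=\EE\bigl[\chi(\omega)\bigl(R_m(\omega')-R_m(\omega)\bigr)\bigr]
=\sum_{i=1}^m\EE[\chi(\omega)\Delta_i].
\end{equation}
Exchanging $\theta_i$ and $\theta_i'$ preserves the joint law, turns $\omega$ into $\omega^{(i)}$, and reverses the sign of $\Delta_i$. Therefore
\[
\EE[\chi(\omega)\Delta_i]
=\tfrac12\EE\bigl[\bigl(\chi(\omega)-\chi(\omega^{(i)})\bigr)\Delta_i\bigr]
\le\tfrac12\EE\bigl|\chi(\omega)-\chi(\omega^{(i)})\bigr|
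=\EE[q(1-q)],
\]
where $q:=\EE[\chi(\omega)\mid\theta_1,\dots,\theta_{m-1}]$ and the last step uses the symmetry of $B_m$.

We have $\EE q=b_m$, and by heredity $q$ vanishes outside $B_{m-1}$. The Cauchy--Schwarz inequality gives $b_m^2\le b_{m-1}\EE q^2$. Inserting this in \eqref{eq:telescope}, we obtain
\[
b_m\tau_m\le b_m-b_m^2/b_{m-1},
\]
that is, $b_m\le(1-\tau_m)b_{m-1}$. The product bound follows by iteration from $b_0=1$.

\emph{Lower bound in \eqref{eq:main}.} A sample of size $\ell$ has a bad subsample of size $\ell-R_\ell$. It therefore has at least $\binom{\ell-R_\ell}{m}$ bad subsamples of size $m$. Taking expectations and dividing by $\binom\ell m$ gives
\[
b_m\ge\EE\,G(R_\ell),
\qquad
G(u):=\prod_{j=0}^{m-1}\Bigl(1-\frac u{\ell-j}\Bigr)_+ .
\]
The function $G$ is a product of nonnegative, nonincreasing convex functions, so it is convex. Jensen's inequality yields $b_m\ge G(\ell\tau_\ell)$.

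\emph{Part \textup{(ii)}.} If $k^*<\infty$, then \eqref{eq:main} and monotonicity give $b_{2k^*}\le\exp(-k^*\tau_{k^*})\le\beta$.

Now suppose that $\htau\le1/2$ and $m:=m^*<\infty$. By Lemma \ref{l:limit} we have $\frac32\tau_{3m}\le\frac34$. Taking $\ell=3m$ in \eqref{eq:main}, we find
\[
\beta\ge b_m\ge\bigl(1-\tfrac32\tau_{3m}\bigr)^m\ge\exp(-3m\tau_{3m}).
\]
Hence $k^*\le3m$.
\end{proof}

\begin{remark}
Without the condition $\htau\le1/2$ we still have $k^*\le\max\{3m^*,\lceil2L\rceil\}$. Indeed, the proof only needs $\tau_{3m^*}\le1/2$, and otherwise $k\tau_k\ge k/2$ for all $k\ge3m^*$. It is essential that the exponent in \eqref{eq:main} is linear in the discard rates. The bounded differences inequality for $R_m$ gives only $b_m\le\exp(-2m\tau_m^2)$.
\end{remark}

\begin{remark}
A lower bound on a single discard rate gives an a priori guarantee at all confidence levels. If $k_0>0$ is real and $\tau_k\ge\rho$ for the first integer $k\ge k_0$, then
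\begin{equation}\label{eq:use}
b_m\le\exp\bigl(-\rho(m-k_0)\bigr)\qquad\text{for all }m.
\end{equation}
Theorem \ref{th:ACB}(ii) corresponds to using only $\tau_1$, on small pieces of $X$. To see this, let $0<\delta<\eps$ and cover $X$ by $\mathcal N(K_f,\delta)$ sets $X_j=\{x:\|f(x,\cdot)-f(x_j,\cdot)\|_\infty\le\delta\}$. The samples with $\inf_{x\in X_j}\max_if(x,\theta_i)\le y^*-\eps$ form a hereditary sequence whose first discard rate is at least $\tau(x_j,\eps-\delta)$. Summing \eqref{eq:main} over $j$ gives
\[
b_m(\eps)\le\mathcal N(K_f,\delta)\bigl(1-\htau(\eps-\delta)\bigr)^m ,
\]
which for $\delta=\eps/4$ implies Theorem \ref{th:ACB}(ii).
\end{remark}

\begin{example}[Example \ref{ex:birthday} continued]
Let $N_j^\pm$ count the occurrences of $\pm e_j$, so that $R_k=\sum_j\min\{N_j^+,N_j^-\}$. Given $N_j^++N_j^-=N$, the $j$th term vanishes if $N\le1$ and has mean in $[N/4,N/2]$ if $N\ge2$. Consequently
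\[
\tau_k\asymp1-(1-1/d)^{k-1}\asymp\min\{1,(k-1)/d\},
\]
and Theorem \ref{th:main} gives $m^*\asymp\sqrt{dL}+L$ for $\beta\le1/2$.
\end{example}

\subsection{Sharp scenario bounds for smooth costs on the torus}

In this subsection constants may depend on $n$, $p$ and $r$.

\begin{assumption}\label{a:torus}
In the problem \eqref{eq:prob}:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $\Theta=\R^n/\mathbb Z^n$ and $\PP$ is the uniform measure;
\item $p\in\{1,2\}$, $1\le r<\infty$ and $\gamma:=n/(pr)<1$;
\item every $f(x,\cdot)$ is of class $C^p$ and $\|D^pf(x,\cdot)\|_{L^r}\le M$.
\end{enumerate}
\end{assumption}

By Plancherel's identity, the case $r=2$ contains the smooth costs of \cite[\S3.3]{ACB} with $p\le2$. For $0<\eps\le M$ put $V:=(M/\eps)^{n/p}$. The next lemma is proved in Appendix \ref{app:B}.

\begin{lemma}\label{l:torus}
Suppose that Assumption \ref{a:torus} holds, $0<\eps\le M$ and $\htau(\eps/4)\ge\tau>0$. Then $\tau_k(\eps)\ge2^{-n-3}\tau$ for all $k\ge CV\tau^{-\gamma}\ln(e/\tau)$.
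\end{lemma}

\begin{theorem}\label{th:torus}
Under the hypotheses of Lemma \ref{l:torus},
\begin{equation}\label{eq:torus}
m^*(\eps,\beta)\le C\Bigl(\frac V{\tau^{\gamma}}\ln\frac e\tau+\frac1\tau\ln\frac1\beta\Bigr).
\end{equation}
Conversely, if $\tau\le1/100$ and $V\tau^{1-\gamma}\ge C$, there is a problem satisfying these hypotheses for which the reverse inequality holds, with $c$ in place of $C$, for every $\beta\le1/2$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma \ref{l:torus} and \eqref{eq:use}.

For the converse, divide the torus into $J^n$ equal cubes, where $J=\lfloor(c_0V\tau^{-\gamma})^{1/n}\rfloor$ and $c_0$ is a small constant. If $V\tau^{1-\gamma}\ge2^n/c_0$, then $J^n\asymp V\tau^{-\gamma}$ and $\tau J^n\ge1$. Fix a smooth $\psi:(0,1)^n\to[0,1]$ of compact support that equals $1$ on a set of measure at least $1/2$. Let $\psi_Q$ be its rescaled copy on the cube $Q$.

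Let the finite set $X$ index all families of $q:=\lceil2\tau J^n\rceil\le3\tau J^n$ cubes, and set $f(x,\cdot)=\eps\sum_{Q\in x}\psi_Q$. Then
\[
\|D^pf(x,\cdot)\|_{L^r}\le\eps J^p(3\tau)^{1/r}\|D^p\psi\|_{L^r}\le M
\]
if $c_0$ is small enough. Moreover $y^*=\eps$ and $\tau\le\htau(\eps/4)\le\htau(\eps)\le3\tau$. By \eqref{eq:trivial}, $m^*\ge L/(6\tau)$.

A sample that leaves $q$ cubes empty is bad. For $m\le\frac14J^n\log_2(1/\tau)$, the number of empty cubes has mean
\[
\mu=J^n(1-J^{-n})^m\ge J^n\sqrt\tau\ge\max\{10,2q\}.
\]
Its variance is at most $\mu$, because the events that distinct cubes are empty are negatively correlated. Chebyshev's inequality gives $b_m\ge1-4/\mu>1/2$. Hence $m^*>\frac14J^n\log_2(1/\tau)$.
\end{proof}

\begin{remark}
For $r=2$, the complexity term in the sample size of \cite[\S3.3]{ACB} has order $\tau^{-1}\eps^{-2n/(2p-n)}\ln(1/\eps)$. The entropy estimate of \cite{BS} reduces it to $V/\tau$.

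No bound in terms of $V$ and $\tau$ that holds for all sampling measures can do better. In the construction above, take $J$ even with $J^n\asymp V$ and $q=J^n/2$, and sample from $(1-4\tau)\delta_0+4\tau\PP$. Then $\htau(\eps/4)\ge\tau$. A sample with at most $J^n/2$ nonzero scenarios is bad, so Markov's inequality gives $m^*\ge J^n/(16\tau)$ for $\beta\le1/2$. The complexity term in \eqref{eq:torus} is thus smaller than the distribution-free optimum by a factor of order $\tau^{\gamma-1}/\ln(e/\tau)$. We do not determine the sharp order for $p\ge3$.
\end{remark}

\subsection{A geometric formula for Gaussian uncertainty}

In the next class the uncertainty set is not compact, so Theorem \ref{th:ACB}(ii) does not apply. We determine the order of $m^*$ for each member of the class.

\begin{assumption}\label{a:gauss}
In the problem \eqref{eq:prob}:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
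\item $X$ is compact, $\Theta=\R^n$ and $\PP$ is the standard Gaussian measure;
\item $f(x,\theta)=F\bigl(x,\ip{a(x)}\theta\bigr)$, where $|a(x)|=1$ and $F(x,\cdot)$ is nondecreasing.
\end{enumerate}
\end{assumption}

Given $\eps$, there are thresholds $t(x)\in[-\infty,\infty)$ such that $f(x,\theta)\le y^*-\eps$ if and only if $\ip{a(x)}\theta\le t(x)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $t\in\R$ put
\[
S_t:=\{a(x):t(x)\ge t\},\qquad I(t):=-\ln\Phi(t),\qquad\bar t:=\max\{1,t\}.
\]
Let $w(A):=\EE\sup_{a\in A}\ip a\theta$ be the Gaussian width. For a subset $S$ of the unit sphere and $\lambda\ge1$ define
\[
H(S,\lambda):=\inf\Bigl\{\ln N+\lambda^2\max_{j\le N}w(A_j)^2:\ S=A_1\cup\dots\cup A_N\Bigr\},
\]
with $H(\emptyset,\lambda)=0$. This quantity takes the place of the logarithm of the covering number. Let $\pi_m(S,t)$ be the probability that some $a$ in the closure of $S$ satisfies $\max_{i\le m}\ip a{\theta_i}\le t$.

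\begin{lemma}\label{l:gauss}
For every subset $S$ of the unit sphere, every $t\in\R$ and every $m\ge1$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\pi_m(S,t)\le\exp\bigl(C(1+H(S,\bar t))-c\,mI(t)\bigr)$;
\item if $H(S,\bar t)\ge C(1+mI(t))$, then $\pi_m(S',t)>1/2$ for some finite $S'\subset S$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:B}.

\begin{theorem}\label{th:gauss}
Suppose that Assumption \ref{a:gauss} holds and $0<\htau(\eps)\le1/2$. Then for every $\beta\le1/2$, with universal constants,
\[
m^*(\eps,\beta)\asymp\sup_{t\in\R}\frac{H(S_t,\bar t)}{I(t)}+\frac1{\htau(\eps)}\ln\frac1\beta .
\]
\end{theorem}

\begin{proof}
Denote the supremum by $\Lambda$. Let $t_0:=\sup_xt(x)$, so that $I(t_0)\ge1-\Phi(t_0)=\htau$. Define $t_j\downarrow-\infty$ by $I(t_j)=2^jI(t_0)$.

For $t\ge1$, the formula $I(t)=\int_t^\infty\varphi/\Phi$ shows that $I(t+1)\le I(t)/2$. Hence $t_j\le\bar t_{j+1}+1$, so $\bar t_j\le2\bar t_{j+1}$ and
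\[
H(S_{t_{j+1}},\bar t_j)\le4H(S_{t_{j+1}},\bar t_{j+1})\le8\Lambda I(t_j).
\]
By compactness and lower semicontinuity, each bad sample has a decision $x$ with $\max_i\ip{a(x)}{\theta_i}\le t(x)$. This decision satisfies $t_{j+1}<t(x)\le t_j$ for some $j\ge0$. Lemma \ref{l:gauss}(a) therefore gives
\[
b_m\le\sum_{j\ge0}\pi_m(S_{t_{j+1}},t_j)
\le\sum_{j\ge0}\exp\bigl(C-2^jI(t_0)(cm-8C\Lambda)\bigr).
\]
If $m$ is at least a large constant times $\Lambda+L/\htau$, the last sum is at most $\sum_{j\ge0}\beta^{2^{j+1}}\le\beta$. This proves the upper bound.

For the lower bound put $m=m^*$. By \eqref{eq:trivial}, $m\ge L/(2\htau)$. If $S_t\ne\emptyset$, then $mI(t)\ge m\htau\ge1/3$. Also $\pi_m(S',t)\le b_m\le1/2$ for every finite $S'\subset S_t$. Lemma \ref{l:gauss}(b) now gives $H(S_t,\bar t)<C(1+mI(t))\le4CmI(t)$, so $\Lambda\le4Cm$.
\end{proof}

\begin{remark}
Let $X$ be a compact subset of the unit sphere, $n\ge2$, and $f(x,\theta)=\Phi(\ip x\theta)$. For $\eps\le1/2$ we have $\htau(\eps)=\eps$, and the theorem reads
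\[
m^*\asymp\frac{H(X,\lambda)+L}{\eps},\qquad\lambda=\sqrt{\ln(e/\eps)} .
\]
For small $\eps$ the width of $X$ does not determine this quantity. The set $\{\pm n^{-1/2}\}^n$ and the whole sphere both have width of order $\sqrt n$, but they have $H\asymp n$ and $H\asymp n\ln(e\lambda)$ respectively. The upper bounds come from covers by points and by caps of radius $1/\lambda$. The lower bounds come from $w(\bigcup_jA_j)\le\max_jw(A_j)+\sqrt{2\ln N}$ and from Sudakov's inequality.

For the whole sphere, the order agrees with the asymptotic capacity of the negative perceptron found in \cite{MZZ}. Concentration in Gaussian feasibility problems over general sets is studied in \cite{Alt}.
\end{remark}

\appendix

\section{Proofs of Lemma \ref{l:limit} and Proposition \ref{p:compact}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{l:limit}]
Let $k\ge2$, and let $T$ be a smallest set of indices whose removal makes a sample of size $k$ bad. After deleting the $i$th scenario, it suffices to remove $T\setminus\{i\}$. Since $\sum_i|T\setminus\{i\}|=(k-1)|T|$, we get $k\,\EE R_{k-1}\le(k-1)\EE R_k$. Thus $\tau_{k-1}\le\tau_k$. Denote the limit by $\tau_\infty$.

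Each set $\{f(x,\cdot)\le y^*-\eps\}$ is blind, so $\stau\le\htau$. If $D$ is blind, removing the scenarios outside $D$ almost surely leaves a bad sample, so $\tau_\infty\le1-\PP(D)$. It remains to find a blind set of measure at least $1-\tau_\infty$.

For each $k$, choose a largest bad subsample of $(\theta_1,\dots,\theta_k)$ uniformly at random. Put $\xi_i=1$ if the index $i$ belongs to it, and $\xi_i=0$ for all other $i\ge1$. The law of $(\theta_i,\xi_i)_{i\ge1}$ is invariant under permutations of the first $k$ pairs, and $\EE\xi_1=1-\tau_k$.

These laws all have $\theta$-marginal $\PP^\infty$, so they form a tight family. A subsequence converges weakly to an exchangeable law with the same $\theta$-marginal and with $\EE\xi_1=1-\tau_\infty$. Along this subsequence, $\EE[\xi_1\cdots\xi_m\,g(\theta_1,\dots,\theta_m)]$ converges to its value under the limit law for every $g\in L^1(\PP^m)$. Indeed, the marginal is fixed and bounded continuous functions are dense in $L^1(\PP^m)$. When $g$ is the indicator of $\Theta^m\setminus B_m$, these expectations vanish by heredity, and so does their limit.

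By de Finetti's theorem, the limit law is a mixture of products $Q^\infty$, where $Q$ is a probability measure on $\Theta\times\{0,1\}$. Uniqueness of the mixing measure for $(\theta_i)$ shows that almost every $Q$ has first marginal $\PP$. Thus $Q(d\theta\times\{1\})=u_Q(\theta)\PP(d\theta)$ with $0\le u_Q\le1$. For almost every $Q$ we have
\[
\int_{\Theta^m\setminus B_m}u_Q(\theta_1)\cdots u_Q(\theta_m)\,d\PP^m=0\qquad\text{for all }m,
\]
so $\{u_Q>0\}$ is blind. The average of $\int u_Q\,d\PP$ over $Q$ is $1-\tau_\infty$. Hence one of these blind sets has measure at least $1-\tau_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:compact}]
Fix $\eta>0$. For $x\in X$, the l.s.c.\ functions
\[
g_{x,j}(\theta):=\min\{f(x',\theta):x'\in X,\ |x'-x|\le1/j\}
\]
increase to $f(x,\theta)$ as $j\to\infty$. Choose $j(x)$ with $\PP\{g_{x,j(x)}>y^*-\eps\}\ge\htau-\eta$. Finitely many of the open balls with centres $x$ and radii $1/j(x)$, say $N$ of them, cover $X$. Hence $b_m\le N(1-\htau+\eta)^m$ for all $m$. Theorem \ref{th:rate} gives $\stau\ge\htau-\eta$. Since $\eta$ is arbitrary and $\stau\le\htau$, the claim follows.
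\end{proof}

\section{Proofs of Lemma \ref{l:torus} and Lemma \ref{l:gauss}}\label{app:B}

\begin{proof}[Proof of Lemma \ref{l:torus}]
We use local polynomial approximation, as in \cite{BS}. Divide the torus into cubes of side $1/J$, where $J=\lceil(KV\tau^{-\gamma})^{1/n}\rceil$ and $K\ge1$ is a large constant. Fix $x$ and regard $g=f(x,\cdot)$ as a periodic function on $\R^n$. For a cube $Q$, let $Q^*$ be the concentric cube of side $3/J$. Since $pr>n$, the Sobolev and Poincar\'e inequalities provide an affine function $A_Q$ with
\[
\|g-A_Q\|_{L^\infty(Q^*)}\le CJ^{n/r-p}\|D^pg\|_{L^r(Q^*)} .
\]
Call $Q$ \emph{regular} if the left side is at most $\eps/4$. Summing $r$th powers shows that at most $CJ^{n-pr}(M/\eps)^r\le CK^{-1/\gamma}\tau J^n$ cubes are not regular. For large $K$ this is at most $\tau J^n/2$.

The set $\{g>y^*-\eps/4\}$ has measure at least $\tau$, so it meets at least $\tau J^n/2$ regular cubes. Let $Q$ be one of them, and let $\theta_0\in Q$ lie in that set. Choose $\sigma\in\{-1,1\}^n$ with $\sigma_i\partial_iA_Q\ge0$ for all $i$. On the cube $Q+\sigma/J\subset Q^*$ we have $A_Q\ge A_Q(\theta_0)$, and therefore
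\[
g\ge g(\theta_0)-\eps/2>y^*-3\eps/4 .
\]
A given cube arises in this way from at most $2^n$ cubes $Q$. Thus, with $\rho:=2^{-n-1}\tau$, every decision has at least $\rho J^n$ cubes on which its cost exceeds $y^*-3\eps/4$. In particular, every bad sample misses at least $\rho J^n$ cubes.

Let $k\ge8J^n\ln(2/\rho)$, and let $U$ be the number of cubes containing fewer than $k/(2J^n)$ of the $k$ scenarios. Chernoff's inequality gives $\EE U\le J^n\exp(-k/(8J^n))\le\rho J^n/2$. Since $R_k\ge(\rho J^n-U)\,k/(2J^n)$, we conclude that $\tau_k\ge\rho/4$.
\end{proof}

For Lemma \ref{l:gauss} we use the elementary estimates
\begin{equation}\label{eq:mills}
\frac{\varphi(t)}{2t}\le1-\Phi(t)\le I(t)\le\frac{2\varphi(t)}t\quad(t\ge1),
\qquad
I(t)\asymp1+t^2\quad(t\le1),
\end{equation}
Gaussian concentration, and the following four published results.

\begin{enumerate}[label=\textbf{(F\arabic*)},leftmargin=*]
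\item \emph{Sudakov's inequality} (see \cite{Tal}). A bounded set $A\subset\R^n$ is covered by at most $\exp(Cw(A)^2/\eta^2)$ balls of radius $\eta$.

\item \emph{Chevet's inequality} (see \cite{Gor}). If $|a|\le\eta$ on $A$, then
\[
\EE\sup_{a\in A}\sum_{i=1}^q|\ip a{\theta_i}|\le\sqrt q\,w(A)+q\eta .
\]

\item \emph{Gordon's inequality} \cite{Gor}, in a special case. Let $(Y_{a,i})$ and $(Z_{a,i})$ be finite centred Gaussian arrays with unit variances. In each array let entries with different $i$ be independent. If $\EE Y_{a,i}Y_{a',i}\le\EE Z_{a,i}Z_{a',i}$ for all $a,a',i$, then
\[
\Pr\{\min_a\max_iY_{a,i}\le t\}\ge\Pr\{\min_a\max_iZ_{a,i}\le t\}.
\]

\item \emph{Separated trees} \cite[\S3.1]{Tal}. Consider a finite rooted tree whose leaves are distinct points of $\R^n$. Each internal vertex $v$ has $N_v\ge1$ children and an integer label $s(v)$. The tree is \emph{separated} if the labels increase strictly away from the root, and any two leaves with last common ancestor $v$ are at distance at least $4^{-s(v)}$. Its \emph{depth} is the minimum, over paths from the root to a leaf, of the sum of $4^{-s(v)}\sqrt{\ln N_v}$ along the path. Every nonempty finite set $T$ contains the leaves of a separated tree of depth at least $c\,w(T)$.
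\end{enumerate}

Separated trees were used to bound cover times of random walks from below in \cite{DLP}. The proof of part (b) uses them for a similar purpose.

\begin{proof}[Proof of Lemma \ref{l:gauss}\textup{(a)}]
Assume $S\ne\emptyset$ and put $H':=1+H(S,\bar t)$. Cover $S$ by at most $e^{H'}$ subsets $A$ with $\bar t\,w(A)\le\sqrt{H'}$.

Suppose first that $t\ge1$. By (F1), we can refine the cover to at most $e^{CH'}$ sets that also have diameter at most $1/(4t)$. Let $A$ be the closure of one of them. Consider the hereditary sequence of samples for which some $a\in A$ satisfies $\max_i\ip a{\theta_i}\le t$.

Fix $a_0\in A$ and write $a=\ip a{a_0}a_0+a^\perp$. Then $|a^\perp|\le1/(4t)$ and $\ip a{a_0}\ge1-1/(32t^2)$ for $a\in A$. Let
\[
\mathcal I:=\{i\le k:\ip{a_0}{\theta_i}>t+2/t\},
\qquad
\rho:=1-\Phi(t+2/t).
\]
By \eqref{eq:mills}, $\rho\ge cI(t)$. For $i\in\mathcal I$ we have $\ip a{a_0}\ip{a_0}{\theta_i}>t+1/t$, so $\ip a{\theta_i}\le t$ forces $t|\ip{a^\perp}{\theta_i}|\ge1$. It follows that
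\[
R_k\ge|\mathcal I|-t\sup_{a\in A}\sum_{i\in\mathcal I}|\ip{a^\perp}{\theta_i}| .
\]
The set $\mathcal I$ is independent of the components of the scenarios orthogonal to $a_0$, and orthogonal projection does not increase Gaussian width. Applying (F2) conditionally on $\mathcal I$, and then Jensen's inequality, gives
\[
\EE R_k\ge\tfrac34k\rho-\sqrt{k\rho H'} .
\]
Thus $\tau_k\ge\rho/2$ for $k\ge16H'/\rho$. By \eqref{eq:use}, $\pi_m(A,t)\le\exp(8H'-m\rho/2)$. Summing over the cover proves the claim for $t\ge1$.

For $|t|\le1$, use $\pi_m(S,t)\le\pi_m(S,1)$ and $I(t)\asymp I(1)$.

For $t<-1$, the event defining $\pi_m(A,t)$ implies $\sup_{a\in A}\ip ag\ge|t|\sqrt m$, where $g=-m^{-1/2}\sum_i\theta_i$ is standard Gaussian. Gaussian concentration gives
\[
\pi_m(A,t)\le\exp\bigl(-\tfrac12(|t|\sqrt m-w(A))_+^2\bigr)\le\exp\bigl(H'/2-mt^2/4\bigr).
\]
Summing over the original cover and using \eqref{eq:mills} completes the proof.
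\end{proof}

\begin{proof}[Proof of Lemma \ref{l:gauss}\textup{(b)}]
Put $\lambda:=\bar t$, $H:=H(S,\lambda)$ and $\kappa:=1+mI(t)$. Let $\delta=4^{-s_0}$ be the power of $4$ in $(1/(4\lambda),1/\lambda]$. A universal constant $K\ge5$ will be fixed in Step 4.

\emph{Step 1: a deep tree at small scales.} Take a maximal $\delta/4$-separated subset of $S$, with $N$ points. The balls of radius $\delta/4$ around these points cover $S$ by $N$ pieces of diameter at most $\delta/2$.

If $\ln N\ge H/2$, make the $N$ points the children of a root with label $s_0+1$. Otherwise some piece has width at least $\sqrt{H/2}/\lambda$, and we apply (F4) to a finite subset of that piece with at least half this width. In both cases we get a separated tree with leaves in $S$ and depth at least $c\sqrt H/\lambda$, in which $s(v)\ge s_0$ whenever $N_v\ge2$. If the constant in the hypothesis is large enough in terms of $K$, the depth is at least $4\sqrt{K\kappa}/\lambda$.

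\emph{Step 2: pruning.} At each vertex with $N_v\ge2$ and $\ln N_v<K\kappa+s(v)-s_0$, keep only one child and its descendants. Then suppress all vertices that have a single child. Since labels increase strictly along paths, the depth decreases by at most
\[
\sum_{j\ge0}\delta4^{-j}\sqrt{K\kappa+j}\le2\sqrt{K\kappa}/\lambda .
\]
Let $S'$ be the set of leaves of the resulting separated tree. Put $\sigma_v:=4^{-s(v)}/2$ at internal vertices and $\sigma_v:=0$ at leaves. Every internal vertex satisfies
\begin{equation}\label{eq:branch}
\ln N_v\ge K\kappa+s(v)-s_0,
\qquad\text{so}\qquad
\alpha_v:=\sqrt{\frac{\ln N_v}{K\kappa}}\ge1 .
\end{equation}
Along every path from the root to a leaf, the sums over internal vertices satisfy
\begin{equation}\label{eq:sums}
\sum_v\sigma_v\le\frac1\lambda\le\sum_v\sigma_v\alpha_v .
\end{equation}

\emph{Step 3: comparison with a process on the tree.} Attach an independent standard Gaussian vector $\eta_v\in\R^m$ to each vertex. For a leaf $a$ with path $v_0,\dots,v_q=a$ from the root, define
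\[
z:=\sqrt{1-\sigma_{v_0}^2}\;\eta_{v_0},
\qquad
Z_a:=z+\sum_{j=0}^{q-1}\sqrt{\sigma_{v_j}^2-\sigma_{v_{j+1}}^2}\;\eta_{v_{j+1}} .
\]
The coordinates of $Z_a$ have unit variance. If $a\ne a'$ have last common ancestor $v$, then $|a-a'|\ge2\sigma_v$, and hence
\[
\EE Z_{a,i}Z_{a',i}=1-\sigma_v^2\ge1-\tfrac12|a-a'|^2=\ip a{a'} .
\]
Apply (F3) with $Y_{a,i}=\ip a{\theta_i}$. It now suffices to show that, with probability greater than $1/2$, some $Z_a$ has all its coordinates at most $t$.

\emph{Step 4: descent to a suitable leaf.} Define nonnegative vectors $u,h\in\R^m$ and a number $W$ by
\[
u_i:=\bigl(1+\lambda(z_i-t)\bigr)_+,
\quad
h_i:=\max\{1,\lambda(t-z_i)\},
\quad
W:=\sum_{i=1}^m\bigl(u_i^2+e^{-h_i^2/2}\bigr).
\]
Then $z_i+(h_i-u_i)/\lambda=t$ for every $i$.

We claim that $\EE W\le C_1mI(t)$, with $C_1$ independent of $K$. For $t\le1$, each summand has mean at most $C(1+t^2)$, and \eqref{eq:mills} applies. For $t\ge1$, the density of $z_i$ is at most $2\varphi$ because $\sigma_{v_0}\le1/2$. Substitute $z_i=t+y/t$ and use $\varphi(t+y/t)\le\varphi(t)e^{-y}$. The mean of a summand is then at most
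\[
\frac{2\varphi(t)}t\int_\R\Bigl((1+y)_+^2+e^{-\max\{1,-y\}^2/2}\Bigr)e^{-y}\,dy\le CI(t).
\]
This proves the claim. By Markov's inequality, $W\le4C_1\kappa$ with probability at least $3/4$. Condition on a value of $z$ for which this holds.

Call a child $v'$ of $v$ \emph{acceptable} if $\eta_{v'}\le h-2\alpha_vu$ in every coordinate. Since $\sqrt{\sigma_v^2-\sigma_{v'}^2}\in[\sigma_v/2,\sigma_v]$, an acceptable child satisfies
\begin{equation}\label{eq:step}
\sqrt{\sigma_v^2-\sigma_{v'}^2}\;\eta_{v'}\le\sigma_v(h-\alpha_vu).
\end{equation}
For each $i$, either $u_i=0$ and $h_i\ge1$, or $h_i=1$. In both cases \eqref{eq:mills} and $\alpha_v\ge1$ give
\[
I(h_i-2\alpha_vu_i)\le C_2\alpha_v^2\bigl(u_i^2+e^{-h_i^2/2}\bigr)
\]
with a universal $C_2$. Set $K:=\max\{5,8C_1C_2\}$. The children of $v$ are acceptable independently, each with probability at least $\exp(-C_2\alpha_v^2W)\ge N_v^{-1/2}$. The probability that none is acceptable is at most $\exp(-\sqrt{N_v})\le N_v^{-1/2}$.

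Starting at the root, move repeatedly to the first acceptable child. The vertex reached after $j$ moves is independent of the Gaussian vectors in later generations. If it is internal, its label is at least $s_0+j$. By \eqref{eq:branch}, the descent fails to reach a leaf with probability at most $\sum_{j\ge0}e^{-(K+j)/2}<1/4$.

If the descent reaches a leaf $a$, then \eqref{eq:step} and \eqref{eq:sums} give
\[
Z_a\le z+(h-u)/\lambda=(t,\dots,t).
\]
This happens with probability at least $9/16>1/2$, as required.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACCFR} M. Aizenman, J. T. Chayes, L. Chayes, J. Fr\"ohlich and L. Russo, \emph{On a sharp transition from area law to perimeter law in a system of random surfaces}, Comm. Math. Phys. 92 (1983).

\bibitem{ATC} T. Alamo, R. Tempo and E. F. Camacho, \emph{Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems}, IEEE Trans. Automat. Control 54 (2009).

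\bibitem{AHMW} N. Alon, S. Hanneke, S. Moran and T. Waknine, \emph{Uniform convergence at optimal rate and scale}, arXiv:2610.24336.

\bibitem{Alt} D. J. Altschuler, \emph{Zero-one laws for random feasibility problems}, arXiv:2309.13133.

\bibitem{ACB} M. Assif P. K., D. Chatterjee and R. Banavar, \emph{Scenario approach for minmax optimization with emphasis on the nonconvex case: positive results and caveats}, arXiv:1906.01476.

\bibitem{BS} M. Sh. Birman and M. Z. Solomyak, \emph{Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$}, Mat. Sb. 73 (1967).

\bibitem{BCT} R. Bourneuf, P. Charbit and S. Thomass\'e, \emph{A dense neighborhood lemma: applications of partial concept classes to domination and chromatic number}, 2025.

\bibitem{Cal} G. C. Calafiore, \emph{Foundations and limits of risk guarantees for scenario decisions}, arXiv:2612.34351.

\bibitem{CC} G. C. Calafiore and M. C. Campi, \emph{Uncertain convex programs: randomized solutions and confidence levels}, Math. Program. 102 (2005).

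\bibitem{CG} M. C. Campi and S. Garatti, \emph{The exact feasibility of randomized solutions of uncertain convex programs}, SIAM J. Optim. 19 (2008).

\bibitem{CGR} M. C. Campi, S. Garatti and F. A. Ramponi, \emph{A general scenario theory for nonconvex optimization and decision making}, IEEE Trans. Automat. Control 63 (2018).

\bibitem{Cha} S. Chatterjee, \emph{A new method of normal approximation}, Ann. Probab. 36 (2008).

\bibitem{DLP} J. Ding, J. R. Lee and Y. Peres, \emph{Cover times, blanket times, and majorizing measures}, Ann. of Math. 175 (2012).

\bibitem{Gor} Y. Gordon, \emph{Some inequalities for Gaussian processes and applications}, Israel J. Math. 50 (1985).

\bibitem{GP} G. R. Grimmett and M. S. T. Piza, \emph{Decay of correlations in random-cluster models}, Comm. Math. Phys. 189 (1997).

\bibitem{HW} D. Haussler and E. Welzl, \emph{$\eps$-nets and simplex range queries}, Discrete Comput. Geom. 2 (1987).

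\bibitem{KZ} A. Kupavskii and N. Zhivotovskiy, \emph{When are epsilon-nets small?}, J. Comput. System Sci. 110 (2020).

\bibitem{Lau} F. Lauer, \emph{Margin theory for the scenario-based approach to robust optimization in high dimension}, arXiv:2303.03891.

\bibitem{ESL} P. Mohajerin Esfahani, T. Sutter and J. Lygeros, \emph{Performance bounds for the scenario approach and an extension to a class of non-convex programs}, IEEE Trans. Automat. Control 60 (2015).

\bibitem{MZZ} A. Montanari, Y. Zhong and K. Zhou, \emph{Tractability from overparametrization: the example of the negative perceptron}, Probab. Theory Related Fields 188 (2024).

\bibitem{PP} J. Park and H. T. Pham, \emph{A proof of the Kahn--Kalai conjecture}, J. Amer. Math. Soc. 37 (2024).

\bibitem{Ram} F. A. Ramponi, \emph{Consistency of the scenario approach}, SIAM J. Optim. 28 (2018).

\bibitem{Tal} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed., Springer, 2021.

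\end{thebibliography}

\end{document}
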